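\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Be}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the iterates of a characterisation of the beta distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional moment identity behind the beta goodness-of-fit test of Ebner and Liebenberg shows that zero biasing about the mean turns $\Be(\alpha,\beta)$ into $\Be(\alpha+1,\beta+1)$. We determine what repeated application of this nonlinear transformation does to other laws. Whenever the support has convex hull $[0,1]$, the means of the iterates tend to $1/2$, and their rescaled Stein kernels tend uniformly to that of the beta family. A local central limit theorem for every non-degenerate bounded law follows, and no rate of tail decay can replace boundedness. The $k$th density is asymptotically equivalent to that of $\Be(\alpha+k,\beta+k)$ if and only if the initial law varies regularly at the two endpoints with indices $\alpha$ and $\beta$. For Lipschitz perturbations of a beta law the sharp rate is $k^{-1/2}$.
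\end{abstract}

\section{Introduction}
The beta family is the standard model for proportions, and its characterisations are a source of tests for this model. For $\alpha,\beta>0$, let $\Be(\alpha,\beta)$ be the law with density
\[
b_{\alpha,\beta}(t)=\frac{t^{\alpha-1}(1-t)^{\beta-1}}{B(\alpha,\beta)},\quad 0<t<1,
\]
where $B$ is the beta function. Ebner and Liebenberg \cite{EL} build a goodness-of-fit test on the following version of a result of Ahmed \cite{A}.

\begin{theorem}[\cite{A,EL}]\label{thm:char}
Fix $\alpha,\beta>0$. Among all laws of a $[0,1]$-valued random variable $X$, exactly one, namely $\Be(\alpha,\beta)$, satisfies
\[
\E\big(((\alpha+\beta)X-\alpha)\mathbf 1\{X\ge t\}\big)=\frac{t^\alpha(1-t)^\beta}{B(\alpha,\beta)},\quad 0\le t\le1.
\]
\end{theorem}

The right-hand side is a multiple of another beta density. To interpret the left-hand side, let $X$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Then
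\begin{equation}\label{eq:star}
f^*(t)=\sigma^{-2}\E\big((X-\mu)\mathbf 1\{X\ge t\}\big)=\sigma^{-2}\E\big((\mu-X)\mathbf 1\{X<t\}\big)
\end{equation}
is a probability density. If $X^*$ has this density, then $X^*-\mu$ is the zero bias transform of $X-\mu$ in the sense of Goldstein and Reinert \cite{GR}. Theorem \ref{thm:char} thus has the following consequence.

\begin{corollary}\label{cor:shift}
If $X\sim\Be(\alpha,\beta)$, then $X^*\sim\Be(\alpha+1,\beta+1)$.
\end{corollary}

With moment estimators $\widehat\alpha,\widehat\beta$, the statistic of \cite{EL} is, up to a data-dependent factor, the squared $L^2$-distance between $b_{\widehat\alpha+1,\widehat\beta+1}$ and the transform (\ref{eq:star}) of the empirical distribution. The test therefore examines one step of a dynamical system that leaves the null hypothesis invariant. We ask what the further steps do to an alternative. Is it drawn towards the beta family, and if so, which beta law does it come to imitate?

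Put $X^{(0)}=X$ and $X^{(k+1)}=(X^{(k)})^*$. Let $\mu_k$, $\sigma_k^2$ and, for $k\ge1$, $f_k$ be the mean, the variance and the density of $X^{(k)}$. The function
\[
\tau_k(t)=\frac1{f_k(t)}\int_t^\infty(x-\mu_k)f_k(x)\dd x=\frac{\sigma_k^2f_{k+1}(t)}{f_k(t)}
\]
is the Stein kernel of $X^{(k)}$, see \cite{CP,S}. By Theorem \ref{thm:char}, the Stein kernel of $\Be(\alpha,\beta)$ is $t(1-t)/(\alpha+\beta)$. Assuming only that the support of $X$ has convex hull $[0,1]$, we prove that
\[
\mu_k\to\tfrac12,\qquad \sup_{0<t<1}|2k\tau_k(t)-t(1-t)|\to0,\qquad \sqrt{8k}\,\big(X^{(k)}-\mu_k\big)\stackrel{\mathcal D}{\longrightarrow}N(0,1).
\]
We then find all laws for which $f_k/b_{\alpha+k,\beta+k}\to1$ uniformly on compact subsets of $(0,1)$. This is much finer than normal convergence, since the densities are exponentially small away from $1/2$.

The closest earlier result is due to Harkness and Shantaram \cite{HS}. They iterate the equilibrium transformation, which has density $\PP(X>t)/\E X$, and obtain an exponential limit for bounded non-negative $X$; see \cite{JBH} for recent work on that problem. Their transformation is linear up to normalisation, and its iterates are explicit. The iterates of (\ref{eq:star}) are explicit in two cases. In the integrated Pearson family, each step multiplies the density by a fixed polynomial of degree at most two, see \cite{AP}. For symmetric laws the mean never moves, and the mixture rule of Goldstein \cite[Theorem 2.1]{G} gives the representation used in Section \ref{sec:ex}. In general the centre $\mu_k$ changes at each step and depends on all previous centres. We know of no earlier limit theorem for this case.

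Section \ref{sec:gen} contains the limit theorem for an arbitrary initial law. In Section \ref{sec:attr} we obtain the rate of attraction and the domains of attraction. Section \ref{sec:ex} gives examples and two counterexamples, and Section \ref{sec:out} collects open questions.

\section{Asymptotics under an arbitrary initial law}\label{sec:gen}
The transformation (\ref{eq:star}) commutes with affine maps. Unless stated otherwise, we therefore assume that $X$ takes values in $[0,1]$ and that $0$ and $1$ belong to its support. Arguing \emph{by reflection} means applying a statement to $1-X$. \emph{Locally uniformly} means uniformly on compact subsets.

By (\ref{eq:star}), $f_1$ is bounded, positive on $(0,1)$ and zero outside $[0,1]$. Inductively, for $k\ge2$ the density $f_k$ is of class $C^{k-2}$ and positive exactly on $(0,1)$, and $\sigma_k^2f_{k+1}'(t)=(\mu_k-t)f_k(t)$. For $k\ge3$ put $p_k=-f_k'/f_k$ on $(0,1)$. Then
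\begin{equation}\label{eq:basic}
p_{k+1}(t)=\frac{t-\mu_k}{\tau_k(t)}\quad(k\ge2),\qquad (\log\tau_k)'=p_k-p_{k+1}\quad(k\ge3).
\end{equation}
We also write
\[
q(t)=\frac1{1-t}-\frac1t=\frac{2t-1}{t(1-t)}.
\]
A comparison principle will give $p_k/k\to q$. This determines $\tau_k$ away from $1/2$. Near $1/2$, where the mass of $X^{(k)}$ lies, both $t-\mu_k$ and $p_{k+1}(t)/k$ are small, and there we use an $L^1$-inequality.

Let $f$ and $g$ be densities that are positive exactly on bounded intervals $(l_f,r_f)$ and $(l_g,r_g)$. Write $f\preceq g$ if $l_f\le l_g<r_f\le r_g$ and $g/f$ is non-decreasing on $(l_g,r_f)$. This is the likelihood ratio order. The next proof adapts the usual argument that tail integration preserves this order.

\begin{lemma}\label{lem:order}
If $f\preceq g$, then $f^*\preceq g^*$.
\end{lemma}
\begin{proof}
We have $f(y)g(x)\le f(x)g(y)$ for all $x<y$. Hence the means $\mu$ of $f$ and $\nu$ of $g$ satisfy
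\[
\nu-\mu=\iint_{x<y}(y-x)\big(f(x)g(y)-f(y)g(x)\big)\dd x\dd y\ge0.
\]
Put $u(x)=(x-\mu)f(x)$ and $v(x)=(x-\nu)g(x)$. Since $(x-\mu)(y-\nu)-(y-\mu)(x-\nu)=(y-x)(\nu-\mu)$, the function $D(x,y)=u(x)v(y)-u(y)v(x)$ is non-negative if $\nu\le x<y$ or $x<y\le\mu$.

The functions $U(t)=\int_t^\infty u=-\int_{-\infty}^tu$ and $V(t)=\int_t^\infty v=-\int_{-\infty}^tv$ are multiples of $f^*$ and $g^*$, and they are positive exactly on $(l_f,r_f)$ and $(l_g,r_g)$. For $s<t$,
\[
U(s)V(t)-U(t)V(s)=\int_s^t\int_t^\infty D(x,y)\dd y\dd x=\int_{-\infty}^s\int_s^tD(x,y)\dd y\dd x.
\]
Thus, within $(l_g,r_f)$, the ratio $V/U$ is non-decreasing on $[\nu,\infty)$ and on $(-\infty,\mu]$. On $[\mu,\nu]$ the function $V$ is non-decreasing and $U$ is non-increasing, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:first}
We have $p_k/k\to q$ locally uniformly on $(0,1)$, and $\mu_k\to1/2$. Moreover,
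\begin{equation}\label{eq:edge}
\liminf_{k\to\infty}\ \frac1k\inf_{r\le t<1}p_k(t)\ge q(r),\quad 0<r<1.
\end{equation}
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,1/2)$. The continuous function $p_3$ is positive on $(\mu_2,1)$, so it is bounded below on $[\varepsilon,1)$. For large $a>1$ we thus have $(a-1)/(t-\varepsilon)+p_3(t)\ge0$ on $(\varepsilon,1)$, that is, $f_3\preceq b_{a,1}(\cdot-\varepsilon)$. Lemma \ref{lem:order} and Corollary \ref{cor:shift} give $f_{3+j}\preceq b_{a+j,1+j}(\cdot-\varepsilon)$, or
\[
p_{3+j}(t)\ge\frac{j}{1+\varepsilon-t}-\frac{a+j-1}{t-\varepsilon},\quad\varepsilon<t<1.
\]
The right-hand side increases in $t$. Divide by $j$, and let first $j\to\infty$ and then $\varepsilon\to0$. This proves (\ref{eq:edge}) and $p_k/k\ge q-o(1)$ locally uniformly. The upper bound follows by reflection. Finally, $p_{k+1}(t)$ has the sign of $t-\mu_k$ and $q(t)$ has the sign of $t-1/2$, so $\mu_k\to1/2$.
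\end{proof}

On the right half of the interval it is convenient to use the variable $y=t(1-t)$, so that $2t-1=\sqrt{1-4y}$. Put $h_k(y)=f_k(t)$ and $e_k=1-2\mu_k$. Then (\ref{eq:star}) becomes
\begin{equation}\label{eq:volt}
h_{k+1}(y)=\frac1{2\sigma_k^2}\int_0^y\omega_k(x)h_k(x)\dd x,\qquad\omega_k(x)=1+\frac{e_k}{\sqrt{1-4x}},\quad 0\le y<\tfrac14.
\end{equation}

\begin{lemma}\label{lem:oneside}
We have $p_{k+1}-p_k\le q+o(1)$ locally uniformly on $(1/2,1)$.
\end{lemma}
\begin{proof}
Fix $r\in(1/2,1)$ and consider $0<y\le r(1-r)$. Primes denote derivatives in $y$. Put $L_k=\log h_k$. By Lemma \ref{lem:first} there is $c>0$ such that, for large $k$, we have $L_k'=p_k(t)/(2t-1)\ge ck$ and $\omega_k>0$, and
\[
\varepsilon_k:=\sup\big(|(\log\omega_k)'|+|(\log\omega_k)''|\big)\to0.
\]
In particular $\omega_kh_k$ is increasing for large $k$, and then $h_{k+1}$ is convex.

Starting from $N_{k_0}=1$ with $k_0$ large, we construct $N_k\in[1,k]$ such that $h_k^{1/N_k}$ is convex, which means
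\begin{equation}\label{eq:conv}
L_k''\ge-(L_k')^2/N_k.
\end{equation}
Suppose that $N_k$ has been found. Then $\widetilde L=\log(\omega_kh_k)$ satisfies
\[
\widetilde L''\ge-\frac{(L_k')^2}{N_k}\Big(1+\frac{\varepsilon_k}{c^2k}\Big),\qquad \widetilde L'\ge L_k'\Big(1-\frac{\varepsilon_k}{ck}\Big)>0.
\]
Hence $\widetilde L''\ge-(\widetilde L')^2/M$, where
\[
M=N_k\Big(1-\frac{\varepsilon_k}{ck}\Big)^2\Big(1+\frac{\varepsilon_k}{c^2k}\Big)^{-1}=N_k-O(\varepsilon_k),\qquad 0<M\le N_k.
\]
So $\omega_kh_k=\phi^M$ with $\phi$ convex and increasing, and $\phi(0)=0$. For $H(y)=\int_0^y\phi^M$ we obtain
\[
\phi(y)^{M+1}=(M+1)\int_0^y\phi^M\phi'\le(M+1)\phi'(y)H(y).
\]
Therefore $HH''=MH\phi^{M-1}\phi'\ge\frac M{M+1}(H')^2$. Since $H$ is a multiple of $h_{k+1}$, this is (\ref{eq:conv}) for $k+1$ with $N_{k+1}=M+1$. As $N_{k+1}-N_k\to1$, we have $N_k/k\to1$.

By (\ref{eq:volt}), $L_{k+1}'$ is a multiple of $\omega_kh_k/h_{k+1}$. Logarithmic differentiation and (\ref{eq:conv}) yield
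\[
L_{k+1}'-L_k'=(\log\omega_k)'-L_{k+1}''/L_{k+1}'\le\varepsilon_k+L_{k+1}'/N_{k+1}.
\]
Multiplying by $2t-1$ gives $p_{k+1}-p_k\le\varepsilon_k+p_{k+1}/N_{k+1}$ on $[r,1)$. Now apply Lemma \ref{lem:first}.
\end{proof}

The next inequality is modelled on the $L^1$-accretivity of scalar conservation laws, see Crandall \cite{C}. Its point is that the two centres $m_1,m_2$ may differ at no cost.

\begin{lemma}\label{lem:L1}
Let $J=[l,r]$ and $m_1,m_2\in(l,r)$, and let $w_1,w_2\in C^1(J)$ be positive. Put $u_i(t)=(t-m_i)/w_i(t)$ and $H=\log(w_1/w_2)$. Then, for every $\lambda>0$,
\[
\int_J|u_1-u_2|\le\int_J|u_1-u_2+\lambda H'|+\lambda\Big|\log\frac{u_1(l)}{u_2(l)}\Big|+\lambda\Big|\log\frac{u_1(r)}{u_2(r)}\Big|.
\]
\end{lemma}
\begin{proof}
By symmetry and by continuity in $m_1$, we may assume $m_1<m_2$. Outside $[m_1,m_2]$ put $\kappa(t)=\log\frac{t-m_1}{t-m_2}$ and $D=\log(u_1/u_2)=\kappa-H$. The function $\kappa$ decreases on each side of $[m_1,m_2]$, and $\kappa(l)<0<\kappa(r)$. In particular,
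\[
\int_JH'\ge D(l)-D(r).
\]
Let $S=\{t\in(l,r):u_1(t)<u_2(t)\}$. Since $u_1>u_2$ on $[m_1,m_2]$, the closure of $S$ avoids that interval. For each component $(x,y)$ of $S$,
\[
-\int_x^yH'=\kappa(x)-\kappa(y)+D(y)-D(x)\ge D(y)-D(x),
\]
and $D$ vanishes at every endpoint of a component other than $l$ and $r$. Summing over the components gives
\[
\int_J(1-2\cdot\mathbf 1_S)H'\ge-|D(l)|-|D(r)|.
\]
It remains to integrate the inequality $|u_1-u_2+\lambda H'|\ge|u_1-u_2|+\lambda(1-2\cdot\mathbf 1_S)H'$.
\end{proof}

Multiplying $u_1$ and $u_2$ by positive constants does not change $H'$. We exploit this by comparing two consecutive iterates with different weights, a discrete version of the homogeneity argument of B\'enilan and Crandall \cite{BC}.

\begin{theorem}\label{thm:main}
For every $X$ whose support has convex hull $[0,1]$,
\[
\sup_{0<t<1}|2k\tau_k(t)-t(1-t)|\longrightarrow0\quad\text{as }k\to\infty.
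\]
\end{theorem}
\begin{proof}
Fix $r\in(1/2,1)$ and put $J=[1-r,r]$. Choose $k_0\ge3$ such that $\mu_k\in(1-r,r)$ for $k\ge k_0-1$. For $k\ge k_0$ define
\[
v_k=kp_{k+1}-(k+1)p_k,\qquad d_k(t)=\log\frac{p_{k+1}(t)/(k+1)}{p_k(t)/k},\quad t\in\{1-r,r\}.
\]
By (\ref{eq:basic}), Lemma \ref{lem:L1} applies to $u_1=(k+1)p_{k+2}$ and $u_2=(k+2)p_{k+1}$, with $H'=2p_{k+1}-p_k-p_{k+2}$. For $\lambda=k+1$ we have $u_1-u_2=v_{k+1}$ and $u_1-u_2+\lambda H'=v_k$. Hence
\begin{equation}\label{eq:lyap}
\int_J|v_{k+1}|\le\int_J|v_k|+(k+1)\big(|d_{k+1}(1-r)|+|d_{k+1}(r)|\big).
\end{equation}
Lemmas \ref{lem:first} and \ref{lem:oneside} give
\[
jd_j(r)\le j\,\frac{p_{j+1}(r)-p_j(r)}{p_j(r)}-j\log\Big(1+\frac1j\Big)\le o(1).
\]
The telescoping series $\sum_jd_j(r)$ converges by Lemma \ref{lem:first}, so Kronecker's lemma yields $\sum_{j=k_0}^kjd_j(r)=o(k)$. Since $|d|=2\max(d,0)-d$, it follows that $\sum_{j=k_0}^kj|d_j(r)|=o(k)$. The same holds at $1-r$ by reflection. Summing (\ref{eq:lyap}) shows $\int_J|v_k|=o(k)$.

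By (\ref{eq:basic}),
\[
\Big(\log\frac{2k\tau_k(t)}{t(1-t)}\Big)'=-\frac{v_k(t)}k+q(t)-\frac{p_k(t)}k,
\]
and the right-hand side tends to zero in $L^1(J)$. Moreover, $2k\tau_k(r)=2k(r-\mu_k)/p_{k+1}(r)\to r(1-r)$. Thus $2k\tau_k(t)\to t(1-t)$ uniformly on $J$.

Finally, (\ref{eq:basic}) and (\ref{eq:edge}) give $\limsup_k\sup_{r\le t<1}2k\tau_k(t)\le2/q(r)$, and the same bound holds on $(0,1-r]$ by reflection. Letting $r\to1$ proves the theorem.
\end{proof}

The theorem yields a local central limit theorem.

\begin{corollary}\label{cor:clt}
Let $X$ be bounded and non-degenerate, and let $[l,r]$ be the convex hull of its support. Then $\mu_k\to(l+r)/2$ and $8k\sigma_k^2\to(r-l)^2$. The density of $(X^{(k)}-\mu_k)/\sigma_k$ converges to the standard normal density, uniformly and in $L^1$.
\end{corollary}
\begin{proof}
We may take $[l,r]=[0,1]$. Since $\sigma_k^2=\E\tau_k(X^{(k)})$, Theorem \ref{thm:main} first gives $\sigma_k\to0$. So $X^{(k)}\to1/2$ in probability, and the same identity gives $8k\sigma_k^2\to1$. If $\mu_k+\sigma_kz\in(0,1)$, then (\ref{eq:basic}) shows
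\[
\log\frac{f_{k+1}(\mu_k+\sigma_kz)}{f_{k+1}(\mu_k)}=-\int_0^z\frac{\sigma_k^2\,x}{\tau_k(\mu_k+\sigma_kx)}\dd x.
\]
This tends to $-z^2/2$ locally uniformly. For large $k$ it is at most $-z^2/4$, because $\tau_k\le2\sigma_k^2$. By dominated convergence, the density of $(X^{(k+1)}-\mu_k)/\sigma_k$ tends uniformly to the standard normal density, and its mean $(\mu_{k+1}-\mu_k)/\sigma_k$ tends to zero. Since $\sigma_{k+1}/\sigma_k\to1$, the asserted uniform convergence follows. Scheff\'e's lemma gives convergence in $L^1$.
\end{proof}

\section{Attraction by the iterates of a fixed beta law}\label{sec:attr}
The limits of Section \ref{sec:gen} do not distinguish between beta laws. For $\alpha,\beta\ge0$ we now put $s=\alpha+\beta$ and study
\[
\psi_k=\log\frac{f_k}{b_{\alpha+k,\beta+k}},\quad k\ge1.
\]
If $f_k$ is continuous on $(0,1)$, then $f_{k+1}'(\mu_k)=0$, which can be written as
\begin{equation}\label{eq:mean}
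\mu_k-\frac{\alpha+k}{s+2k}=\frac{\mu_k(1-\mu_k)\,\psi_{k+1}'(\mu_k)}{s+2k}.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $\alpha,\beta>0$, and let $X$ have density $f_0=b_{\alpha,\beta}e^{\psi_0}$ with $\psi_0$ locally Lipschitz on $(0,1)$. For $C>0$ put $C_k=C\sqrt{(s+C)/(s+C+2k)}$.
\begin{enumerate}
\item[(a)] If $\psi_0'\le C$ almost everywhere, then $\psi_k'\le C_k$ for all $k\ge1$.
\item[(b)] If $|\psi_0'|\le C$ almost everywhere, then
\[
\sup_{0<t<1}|\psi_k(t)|\le C_k,\qquad\Big|\mu_k-\frac{\alpha+k}{s+2k}\Big|\le\frac{C_{k+1}}{4(s+2k)}.
\]
\item[(c)] If in addition $\psi_0'$ is bounded below by a positive constant, the two left-hand sides in (b) have the exact orders $k^{-1/2}$ and $k^{-3/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first find a density whose transform is an exponentially tilted beta density. For $c>0$,
\[
-\big(t^\alpha(1-t)^\beta e^{ct}\big)'=t^{\alpha-1}(1-t)^{\beta-1}e^{ct}Q(t),\qquad Q(t)=ct^2+(s-c)t-\alpha.
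\]
Since $Q(0)<0<Q(1)$, we have $Q(t)=(t-m)(ct+\theta)$ with $0<m<1$ and $\theta=\alpha/m=s-c(1-m)$. In particular $\max(0,s-c)<\theta<s$. Let $g$ be the density proportional to $b_{\alpha,\beta}(t)e^{ct}(ct+\theta)$. The display shows that $g$ has mean $m$ and that $g^*$ is proportional to $b_{\alpha+1,\beta+1}(t)e^{ct}$. As $(\log(g/b_{\alpha,\beta}))'=c+c/(ct+\theta)$, Lemma \ref{lem:order} gives
\begin{align}
\psi_0'\le c\Big(1+\frac1{s+c}\Big)\quad&\Longrightarrow\quad\psi_1'\le c,\label{eq:up}\\
c<s\ \text{ and }\ \psi_0'\ge c\Big(1+\frac1{s-c}\Big)\quad&\Longrightarrow\quad\psi_1'\ge c.\label{eq:low}
\end{align}
The same implications lead from $\psi_k$ to $\psi_{k+1}$, with $s+2k$ in place of $s$.

Part (a) follows from (\ref{eq:up}) by induction, because
\[
\frac{C_k}{C_{k+1}}=\Big(1+\frac2{s+C+2k}\Big)^{1/2}\le1+\frac1{s+2k+C_{k+1}}.
\]
In (b), reflection gives $|\psi_k'|\le C_k$. Being the logarithm of a continuous ratio of two densities, $\psi_k$ has a zero. This gives the first bound, and (\ref{eq:mean}) gives the second.

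For (c), choose $c_0\in(0,s)$ with $\psi_0'\ge c_0$, and put $c_{k+1}=c_k\big(1+(s+2k-c_0)^{-1}\big)^{-1}$. Then $c_k$ has exact order $k^{-1/2}$, and (\ref{eq:low}) yields $\psi_k'\ge c_k$. Hence $\sup|\psi_k|\ge c_k/2$. The assertion on $\mu_k$ follows from (\ref{eq:mean}) and $\mu_k\to1/2$.
\end{proof}

A positive measurable function $S$ is regularly varying at $0$ with index $\rho$, written $S\in\mathcal R_\rho$, if $S(\lambda u)/S(u)\to\lambda^\rho$ as $u\downarrow0$ for every $\lambda>0$. We use three standard facts for bounded $S$ and $\rho\ge0$, see \cite[Sections 1.5 and 1.7]{BGT}.
\begin{enumerate}
\item[(R1)] If $S\in\mathcal R_\rho$, then $\int_0^uS\sim uS(u)/(\rho+1)$ as $u\downarrow0$.
\item[(R2)] If $S$ is monotone and $u\mapsto\int_0^uS$ belongs to $\mathcal R_{\rho+1}$, then $S\in\mathcal R_\rho$.
\item[(R3)] If $\mathcal L(x)=\int_0^ae^{-xu}S(u)\dd u$ satisfies $\mathcal L(\lambda x)/\mathcal L(x)\to\lambda^{-\rho}$ as $x\to\infty$ for every $\lambda>0$, then $u\mapsto\int_0^uS$ belongs to $\mathcal R_\rho$.
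\end{enumerate}

\begin{theorem}\label{thm:doa}
Let the support of $X$ have convex hull $[0,1]$, and let $\alpha,\beta\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The functions $u\mapsto\PP(X\le u)$ and $u\mapsto\PP(X\ge1-u)$ belong to $\mathcal R_\alpha$ and $\mathcal R_\beta$, respectively.
\item[(b)] $t(1-t)\psi_k'(t)\to0$ uniformly on $(0,1)$.
\item[(c)] $f_k/b_{\alpha+k,\beta+k}\to1$ locally uniformly on $(0,1)$.
\end{enumerate}
If they hold, then $\mu_k=\frac12+\frac{\alpha-\beta}{4k}+o(1/k)$.
\end{theorem}
\begin{proof}
The last assertion follows from (b) and (\ref{eq:mean}). Put $S_j(u)=\PP(X^{(j)}\ge1-u)$. For fixed $j\ge0$ and $u\downarrow0$, formula (\ref{eq:star}) gives
\begin{equation}\label{eq:tails}
f_{j+1}(1-u)\sim\frac{1-\mu_j}{\sigma_j^2}S_j(u),\qquad S_{j+1}(u)\sim\frac{1-\mu_j}{\sigma_j^2}\int_0^uS_j.
\end{equation}

(a)$\Rightarrow$(b). By (\ref{eq:tails}) and (R1), the function $u\mapsto f_2(1-u)$ belongs to $\mathcal R_{\beta+1}$, and
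\[
u\,p_3(1-u)\sim uf_2(1-u)/S_2(u)\to\beta+2.
\]
So $t(1-t)\psi_3'(t)\to0$ as $t\to1$, and by reflection as $t\to0$. For each $\varepsilon\in(0,1)$ there is thus $C>0$ with
\[
\Big(\log\frac{f_3}{b_{\alpha+3+\varepsilon,\beta+3-\varepsilon}}\Big)'(t)=\psi_3'(t)-\frac\varepsilon{t(1-t)}\le C,\quad 0<t<1.
\]
Theorem \ref{thm:rate}(a), applied to $X^{(3)}$, gives $t(1-t)\psi_k'(t)\le\varepsilon+O(k^{-1/2})$ uniformly in $t$. The corresponding lower bound follows by reflection.

(b)$\Rightarrow$(c). With $\ell(t)=|\log(t/(1-t))|$ we have $|\psi_k(t)-\psi_k(1/2)|\le\varepsilon_k\ell(t)$, where $\varepsilon_k\to0$. The integrals $\int e^\ell b_{\alpha+k,\beta+k}$, $k\ge2$, are bounded by some $K$. Since $\int e^{\psi_k}b_{\alpha+k,\beta+k}=1$, Jensen's inequality gives $|\psi_k(1/2)|\le\varepsilon_k\log K$ for large $k$. Hence $\psi_k\to0$ locally uniformly.

(c)$\Rightarrow$(a). By reflection it suffices to prove $S_0\in\mathcal R_\beta$. We first recover the centres $\mu_k$ from (c), then solve (\ref{eq:volt}) asymptotically, and finally apply (R3).

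\emph{Step 1.} By (c), the total variation distance between the law of $X^{(k)}$ and $\Be(\alpha+k,\beta+k)$ tends to zero. So $\sqrt{8k}(X^{(k)}-1/2)$ is asymptotically standard normal, and Corollary \ref{cor:clt} shows $e_k=o(k^{-1/2})$.

On compact subsets of $(1/2,1)$, formula (\ref{eq:basic}) and Lemmas \ref{lem:first} and \ref{lem:oneside} give
\[
p_{k+1}'=p_{k+1}\Big(\frac1{t-\mu_k}+p_{k+1}-p_k\Big)\le Ck.
\]
As $\log b_{\alpha+k,\beta+k}$ is concave, $\psi_k''\ge-Ck$ there. By Taylor's formula,
\[
|\psi_k'(t)|\le\frac2\delta\sup_{|x-t|\le\delta}|\psi_k(x)|+Ck\delta.
\]
Taking $\delta=\varepsilon k^{-1/2}$ with $\varepsilon$ arbitrarily small shows $\psi_k'=o(k^{1/2})$ locally uniformly on $(1/2,1)$. The same holds on $(0,1/2)$ by reflection.

For $t\in I=[2/3,3/4]$ put $\zeta_k(t)=\psi_k(t)-\psi_k(1-t)$. The ratio $b_{\alpha+k+1,\beta+k+1}/b_{\alpha+k,\beta+k}$ is symmetric about $1/2$, so (\ref{eq:basic}) yields
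\[
\zeta_{k+1}(t)-\zeta_k(t)=\log\frac{\tau_k(t)}{\tau_k(1-t)}=\log\frac{2t-1+e_k}{2t-1-e_k}-\log\frac{p_{k+1}(t)}{-p_{k+1}(1-t)}.
\]
Insert $p_{k+1}(t)=kq(t)+\beta/(1-t)-\alpha/t-\psi_{k+1}'(t)$ and expand the logarithms. By the bounds on $e_k$ and $\psi_k'$, the quadratic terms are $o(1/k)$. With $\gamma=(\beta-\alpha)/2$ we obtain, uniformly on $I$,
\[
q(t)\big(\zeta_{k+1}(t)-\zeta_k(t)\big)=\frac{2(e_k-\gamma/k)}{t(1-t)}+\frac{\zeta_{k+1}'(t)}k+o(1/k).
\]
Now integrate over $I$. Since $\zeta_k\to0$ uniformly on $I$, we arrive at
\begin{equation}\label{eq:ek}
e_k=\frac\gamma k+\eta_{k+1}-\eta_k+o(1/k),\qquad\eta_k\to0,
\end{equation}
where $\eta_k$ is a fixed multiple of $\int_Iq\zeta_k$.

\emph{Step 2.} Fix $m\ge3$ such that $\omega_j\ge1/2$ on $[0,1/5]$ for $j\ge m$. The function $\chi(x)=(1-4x)^{-1/2}-1$ is increasing and Lipschitz on $[0,1/5]$, and $\chi(0)=0$. We have $\omega_j(x)/\omega_j(0)=1+e_j\chi(x)/(1+e_j)$ and $e_j^2=o(1/j)$. Hence (\ref{eq:ek}) gives, uniformly on $[0,1/5]$ as $j\to\infty$,
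\begin{equation}\label{eq:logom}
\log\frac{\omega_j(x)}{\omega_j(0)}=(\eta_{j+1}-\eta_j)\chi(x)+\frac{\gamma+o(1)}j\,\chi(x).
\end{equation}
Fix $y=t(1-t)\in(0,1/5)$ with $t>1/2$. Iterating (\ref{eq:volt}) shows that, with constants $a_n>0$ independent of $y$,
\begin{equation}\label{eq:rep}
h_{m+n+1}(y)=a_n\int_0^y(y-x)^n\,\E e^{\Lambda_n(x)}\,h_m(x)\dd x,\qquad\Lambda_n(x)=\sum_{i=0}^n\log\frac{\omega_{m+i}(Y_i)}{\omega_{m+i}(0)}.
\end{equation}
Here $Y_0=x$ and $Y_i=x+(y-x)U_{i:n}$, where $U_{1:n}\le\dots\le U_{n:n}$ are uniform order statistics. With $K_n=\max_i|U_{i:n}-i/n|$ we have $|Y_i-yi/n|\le x+K_n$.

Since $\chi(Y_i)$ increases in $i$, summation by parts, split at $i_n=\lfloor\sqrt n\rfloor$, bounds the absolute contribution of the first term of (\ref{eq:logom}) to $\Lambda_n(x)$ by
\[
\chi(Y_{i_n})\sup_{j\ge m}|\eta_j|+2\chi(y)\sup_{j>m+i_n}|\eta_j|=O(x+K_n)+o(1).
\]
In the contribution of the second term we replace $\chi(Y_i)$ by $\chi(yi/n)$, at the cost of $O((x+K_n)\log n)$. As $\chi(yi/n)/(m+i)=O(1/n)$, what remains is, up to $o(1)$, a Riemann sum for
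\[
\gamma\int_0^y\frac{\chi(u)}u\dd u=-2\gamma\log t=(\alpha-\beta)\log t.
\]
All these bounds are uniform in $x$ and in the order statistics. The Dvoretzky--Kiefer--Wolfowitz inequality $\PP(K_n>u)\le2e^{-2nu^2}$, see \cite{M}, shows $\E e^{CK_n\log n}\to1$ for every real $C$. Therefore, uniformly in $0<x<y$,
\begin{equation}\label{eq:W}
W_n(x,y):=t^{\beta-\alpha}\,\E e^{\Lambda_n(x)}=\exp\big(o(1)+O(x\log n)\big).
\end{equation}

\emph{Step 3.} By (c), $h_{m+n+1}(y)$ is asymptotically equivalent to $t^\alpha(1-t)^\beta y^{m+n}=t^{\alpha-\beta}y^{\beta+m+n}$ times a constant that depends only on $n$. So (\ref{eq:rep}) provides constants $A_n>0$ such that
\[
A_nI_n(y)\to y^{\beta+m},\qquad I_n(y):=\int_0^y\Big(1-\frac xy\Big)^nW_n(x,y)h_m(x)\dd x,\quad 0<y<\tfrac15.
\]
Put $\mathcal L(v)=\int_0^{1/5}e^{-vx}h_m(x)\dd x$. For $0<y<z<y'<1/5$ we claim that
\[
(1-o(1))I_n(y)\le\mathcal L(n/z)\le(1+o(1))I_n(y').
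\]
The first inequality follows from $1-x/y\le e^{-x/y}$ and (\ref{eq:W}). For the second, choose $z'\in(z,y')$ and $\delta>0$ with $1-x/y'\ge e^{-x/z'}$ on $[0,\delta]$. Then (\ref{eq:W}) gives $I_n(y')\ge(1-o(1))\int_0^\delta e^{-nx/z}h_m(x)\dd x$. This integral is asymptotically equivalent to $\mathcal L(n/z)$, because $h_m$ is bounded and positive on $(0,1/5]$.

Letting $y$ and $y'$ tend to $z$ shows $A_n\mathcal L(n/z)\to z^{\beta+m}$. By monotonicity the convergence is locally uniform on $(0,1/5)$. Hence $\mathcal L(\lambda v)/\mathcal L(v)\to\lambda^{-\beta-m}$ as $v\to\infty$, for every $\lambda>0$. Since $S_m(u)\sim\int_0^{u(1-u)}h_m$, fact (R3) gives $S_m\in\mathcal R_{\beta+m}$. Applying (\ref{eq:tails}) and (R2) $m$ times, we conclude that $S_0\in\mathcal R_\beta$.
\end{proof}

\section{Examples}\label{sec:ex}
Theorem \ref{thm:main} applies to the following alternatives from the simulation study in \cite{EL}, and Section \ref{sec:attr} separates them.
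\begin{itemize}
\item A normal law truncated to $[0,1]$ has a Lipschitz log-density. Thus $f_k/b_{k+1,k+1}=1+O(k^{-1/2})$ uniformly on $(0,1)$, whatever its two parameters are.
\item A proper mixture of $\Be(\alpha,\beta)$ and a truncated normal law satisfies Theorem \ref{thm:doa} with the indices $\min(\alpha,1)$ and $\min(\beta,1)$.
\item The tails of a logit-normal law vanish faster than every power. There is therefore no pair $(\alpha,\beta)$ for which $f_k/b_{\alpha+k,\beta+k}\to1$ locally uniformly.
\end{itemize}

Next, let $X$ follow the empirical distribution of a sample with at least two distinct values, rescaled to have minimum $0$ and maximum $1$. Then $f_1$ is a positive step function on $(0,1)$, and $f_2$ is continuous and piecewise quadratic, with simple zeros at $0$ and $1$. So $\log(f_2/b_{2,2})$ is Lipschitz, and Theorem \ref{thm:rate} gives $f_k/b_{k,k}=1+O(k^{-1/2})$ uniformly. On the original scale, the sequence $\mu_k$ starts at the sample mean and converges to the midrange, with error $O(k^{-3/2})$.

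Finally, we show that in Corollary \ref{cor:clt} the centring $\mu_k$ cannot be replaced by its limit, and that boundedness cannot be replaced by a rate of tail decay.

\begin{theorem}
\begin{enumerate}
\item[(a)] For every sequence $\varepsilon_k\to0$ there is a law whose support has convex hull $[0,1]$ and for which $\mu_k>1/2+\varepsilon_k$ infinitely often.
\item[(b)] For every positive non-increasing function $T$ there is a symmetric $X$, with all moments finite and $\PP(|X|\ge x)\le T(x)$ for $x>1$, such that no affine normalisation of $X^{(k)}$ converges in distribution to $N(0,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) In the weak topology, the non-degenerate laws on $[0,1]$ form an open subset of a compact metric space, and hence a Baire space. On this space the transformation is continuous, since $(j+1)\sigma^2\E(X^*)^j=\E((X-\mu)X^{j+1})$ for $j\ge0$. So each $\mu_k$ is continuous. For each $m$, the set of laws with $\mu_k>1/2+\varepsilon_k$ for some $k\ge m$ is therefore open. It is dense, because by Corollary \ref{cor:clt} it contains every law whose support has convex hull $[\delta,1]$ with $0<\delta<1$. The set of laws that charge both $[0,1/m)$ and $(1-1/m,1]$ is also open and dense. Every law in the intersection of all these sets has the required properties.

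(b) For symmetric $X$ all $\mu_k$ vanish, and the transformation is linear up to normalisation; this is the mixture rule of \cite{G}. The $k$th iterate of the uniform law on $\{-x,x\}$ is the law of $xV_k$, where $(V_k+1)/2\sim\Be(k,k)$. The product of its $k$ normalising variances is proportional to $x^{2k}$. Hence $X^{(k)}$ is distributed as $R_kV_k$, where $R_k$ is independent of $V_k$ and has law proportional to $x^{2k}\PP(|X|\in\mathrm dx)$.

Choose integers $1\le k_0<k_1<\cdots$ with $k_{j+1}-k_j\to\infty$ and $2\cdot4^{-k_j}\le T(2^{j+1})$. Let $|X|$ take the values $2^j$, $j\ge0$, with probabilities $w_j$ that satisfy $w_{j+1}=4^{-k_j}w_j$. All moments are finite, and $\PP(|X|>2^j)\le2\cdot4^{-k_j}$ gives the tail bound. Since
\[
\PP(R_k=2^{i+1})/\PP(R_k=2^i)=4^{k-k_i},
\]
the law of $2^{-j}R_{k_j}$ tends to the uniform law on $\{1,2\}$. As $\sqrt{2k}\,V_k$ is asymptotically standard normal, $\sqrt{2k_j}\,2^{-j}X^{(k_j)}$ converges in distribution to the equal mixture of $N(0,1)$ and $N(0,4)$. This law is not normal, and the convergence of types theorem completes the proof.
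\end{proof}

\section{Comments and Outlook}\label{sec:out}
One application of (\ref{eq:star}) is used in \cite{EL} to detect departures from the beta family. Repeated application removes them: every bounded non-degenerate law acquires the Stein kernel of a beta law. Under regular variation, the leading asymptotics of $f_k$ retain only the two endpoints and the two tail indices. An empirical distribution always has both indices equal to zero, even if the sample comes from a beta law. A test based on the $k$th iterate of a sample of size $n$ would therefore require a joint analysis in $k$ and $n$, which we have not undertaken.

Two further questions remain open. The proof of Theorem \ref{thm:rate} suggests that, under the assumption of part (b), $\sqrt k\,\psi_k'$ converges to a constant, so that the first correction is always an exponential tilt. We have only proved bounds of this order. Secondly, Lemma \ref{lem:L1} is local and does not use boundedness of $X$, while the counterexample in Section \ref{sec:ex} has very irregular tails. It would be interesting to know whether the standardised iterates of every log-concave law on the real line are asymptotically normal.

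\end{document}
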